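# The Iterated-Logarithm Cost of Cross-Validating One Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

## 1 K-Fold Cross-Validation with a Quadratic Penalty

Suppose the dataset $D$ consists of $y_i=g^*(x_i)+\epsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and independent $N(0,\sigma^2)$ errors. The function $g^*$, the dimension and the covariates are arbitrary. If the covariates are random, they are independent of the errors. Split $D$ into $K\ge2$ given folds $D_k$ of size $n/K$. Write $\|\cdot\|_k$, $\|\cdot\|_{-k}$ and $\|\cdot\|_D$ for the root mean square over $D_k$, its complement $D_{-k}$, and $D$.

For $g(x)=x^\top\beta$, let $P(g)=\frac12\beta^\top Q\beta$ with $Q\succeq0$. This covers smoothing splines, kernel ridge regression and ordinary ridge regression ($Q=I$). For a compact set $\Lambda\subset(0,\infty)$, put

$$\hat g_\lambda(\cdot|D_{-k})=\arg\min_g\tfrac12\|y-g\|_{-k}^2+\lambda P(g),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_\lambda(\cdot|D_{-k})\|_k^2 .$$

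We assume that the fits are unique. The retrained model $\hat g_\lambda(\cdot|D)$ is defined in the same way from $\|\cdot\|_D$. The out-of-fold error is

$$L(\lambda)=\frac1K\sum_{k=1}^K\|g^*-\hat g_\lambda(\cdot|D_{-k})\|_k^2 .$$

The notes *K-Fold Cross-Validation* (the source) control the cost of selecting $\hat\lambda$ through $1+\log(C/\sqrt w)+\kappa\log n$ divided by the fold size. There $w$ is the weight of an added ridge term and $\Lambda$ has polynomial range. We determine how far this numerator can be reduced for a quadratic penalty. The answer is

$$\ell=\ell(n,K)=\min\{j\ge1:\log^{(j)}n\le K\},$$

where $\log^{(j)}$ is the $j$-fold iterated logarithm. For fixed $K$ this is $\log^*n+O(1)$. For $K\ge\log n$ it is $1$.

**Theorem 1 (upper bound).** In the setting above, let $a,\delta\in(0,1]$. With probability at least $1-\delta$,

$$L(\hat\lambda)\le(1+a)\min_{\lambda\in\Lambda}L(\lambda)+\frac{C\sigma^2K}{an}\left(\ell+\frac{\log(1/(a\delta))}{\log K}\right).$$

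The constant is absolute. No added ridge term is used, and nothing is assumed about the conditioning of the design or the range of $\Lambda$.

**Theorem 2 (lower bound).** The following examples use ordinary ridge regression, $g^*=0$, covariates of norm at most $n^C$, and an interval $\Lambda\subset[n^{-1},n^C]$.

(a) For every partition into $2\le K\le n$ equal folds, there is a fixed design with $p\le n$ such that, with probability at least $1/3$,

$$\min_\Lambda L\le\sigma^2/n^2\qquad\text{and}\qquad L(\hat\lambda)\ge c\,\sigma^2K\ell/n .$$

(b) For all large $n$ and every such partition, there is an i.i.d. design with $p\le n^4$ such that, with probability at least $0.99$,

$$\min_\Lambda L\le\sigma^2/n^2\qquad\text{and}\qquad L(\hat\lambda)\ge c\,\sigma^2(\log^*n)/n .$$

For fixed $a$ and $\delta<1/3$, the worst-case remainder therefore has exact order $\sigma^2K\ell/n$ for every number of folds. For fixed $K$, this order is attained by i.i.d. data. The factor $\ell$ is a constant in practice: with ten folds, $\ell\le2$ for all $n\le10^{9000}$. Theorem 2 shows that it nevertheless cannot be removed.

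The source ultimately bounds the retrained model. Let $X$ be the design matrix, let $\nu=(n-n/K)\lambda$, and set $S=X(X^\top X+\nu Q)^{-1}X^\top$. For a matrix $M$, let $M^\circ$ keep only the entries whose row and column lie in the same fold.

**Corollary 3.** Suppose also that $\|S^\circ\|_F\le\gamma\|S\|_F$ on $\Lambda$ for some $\gamma<1$. With probability at least $1-\delta$,

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2\le C_\gamma\Big(\min_\Lambda L+\frac{\sigma^2K}{n}\big(\ell+\log^2(2/\delta)\big)\Big).$$

The condition can be checked from the design. It holds with $\gamma^2=1/K$ when all folds have the same covariates. We do not claim that $\ell$ is necessary under this condition. Some condition is needed, however, and so is the restriction to one tuning parameter.

**Proposition 4.** (a) There is an ordinary ridge problem in which $\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D^2\ge\sigma^2/10$ with probability at least $1/3-o(1)$, although one $\lambda\in\Lambda$ makes both $L$ and the squared retrained error $O_P(n^{-4})$.

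(b) For $K=2$ and two quadratic penalties $\lambda_1P_1+\lambda_2P_2$ tuned over $[n^{-2},n]^2$, there is a design with $\min L\le\sigma^2/n^2$ and $L(\hat\lambda)\ge c\,\sigma^2(\log\log n)/n$, with probability tending to one.

(The closest general upper bounds we know are those of Feng and Simon, arXiv:1903.12297, who build on Lecué and Mitchell, 2012. They allow other penalties and sub-Gaussian noise, but lose at least a factor $\log n$ and depend on the range of $\Lambda$. Kneip, 1994, and Bellec and Yang, arXiv:1905.12517, tune ridge penalties without a logarithm using $C_p$-type criteria. We borrow their chaining along a monotone variance. Their smoothers are contractions, whereas out-of-fold prediction can amplify the noise without limit. This amplification is what produces $\ell$.)

(For estimating a risk, $K$ folds can be no more informative than one. See Nachum, Urbanke and Weinberger, arXiv:2511.03554, and Du, Liu, Li and Guo, arXiv:2612.42377. The factor $K$ in Theorem 2(a) has a similar origin, since the folds share one residual.)

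**Notation**

$C,c>0$ are absolute constants that may change from line to line, and $C_\gamma$ depends only on $\gamma$. Norms and inner products without subscripts are Euclidean. $\Pi_k$ projects $\mathbb R^n$ onto the coordinates of fold $k$. We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm and $\exp^{(j)}$ for the iterated exponential. In the proofs $\sigma=1$.

## 2 Proof

As $\lambda$ decreases, the errors on a held-out fold move like a smoothed Gaussian random walk with drift. Cross-validation is misled when this walk passes near the validation noise. Two facts limit how often that happens.

The drift is governed by the training bias. Since every training point is also validated, the training bias is small whenever $L$ is small (Lemma 1).

The random part can return to the origin in many directions at once only if the variances in those directions form a tower of exponentials. There is room for only $O(\ell)$ levels (Lemmas 3 and 4). The lower bound builds such a tower (Lemma 6).

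**Step 1: The errors as a path.**

Use $t=1/\nu$ as time, and work on a compact interval that covers $\Lambda$. Let $\theta=(g^*(x_i))_i$, and let $e(t)\in\mathbb R^n$ be the out-of-fold predictions minus $\theta$. Then $nL=\|e\|^2$, and $\hat\lambda$ minimizes $\|\epsilon-e\|^2$.

Fix $k$ and diagonalize $X_{-k}^\top X_{-k}$ and $Q$ simultaneously. The $k$th block of $e$ takes the form

$$Z(t)=VH(t)(\vartheta+\xi)-b,\qquad H(t)=\operatorname{diag}\Big(\frac{\alpha_jt}{\alpha_jt+1-\alpha_j}\Big),\quad\alpha_j\in[0,1].$$

Here $V$ and $b$ are nonrandom. The vectors $\vartheta$ and $\xi\sim N(0,I)$ are the training signal and noise in an orthonormal basis in which the training hat matrix is $H(t)$. Call a process of this form, with $\dim Z,\dim\xi<n$, a *path*. An orthogonal projection of a path is again a path.

The covariance $\Sigma(t)=VH(t)^2V^\top$ is nondecreasing. The training bias $T(t)=\|(I-H(t))\vartheta\|^2$ is nonincreasing. We write $T_k$ for the training bias of fold $k$.

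Let $\Delta$ denote an increment from time $s$ to $t\ge s$. For any matrix $W$,

$$E\|W(\Delta Z-E\Delta Z)\|^2\le\operatorname{tr}(W\Delta\Sigma W^\top),\tag{1}$$

$$\|WE\Delta Z\|\le\sqrt{T(s)\operatorname{tr}(W\Delta\Sigma W^\top)}+\sqrt{\|W\Sigma(s)W^\top\|_{op}\,|\Delta T|}.\tag{2}$$

The first follows from $(\Delta H)^2\preceq\Delta(H^2)$. For the second, write $\Delta H=\Delta H(I-H(s))+H(s)\Delta H$ and use $\|\Delta H\vartheta\|^2\le|\Delta T|$.

**Step 2: The noise term on one level set.**

Fix $R\ge\max(K,R_0)$, with $R_0$ from Lemma 3. We claim that, with probability at least $1-CR^{-9}$, every $t$ with $\|e(t)\|^2\le R$ and $\max_kT_k(t)\le R$ satisfies

$$|\langle\epsilon,e(t)\rangle|\le a\|e(t)\|^2+\frac{CK}{a}\Big(\ell+\frac{\log R}{\log K}\Big).\tag{3}$$

Lemma 4 gives a nonrandom interval $I_k$ and subspace $U_k$ for each fold. Outside probability $KR^{-10}$, all the times in question lie in $I_*=\bigcap_kI_k$. Let $U=\bigoplus_kU_k$, which has dimension at most $CK\ell$. By the chi-square tail bound, outside probability $R^{-10}$,

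$$|\langle\epsilon,\Pi_Ue\rangle|\le a\|\Pi_Ue\|^2+\frac{\|\Pi_U\epsilon\|^2}{4a}\le a\|\Pi_Ue\|^2+\frac Ca(K\ell+\log R).$$

It remains to treat $z=e-\Pi_Ue$ on $I_*$. Put

$$F(t)=\sum_k\big(\operatorname{tr}\operatorname{Cov}z_k(t)-T_k(t)\big).$$

This function is nondecreasing and varies by at most $2R^8$ on $I_*$. By (1) and (2), $E\|\Delta z\|^2\le3R^7\Delta F$.

Given the noise outside fold $k$, the variable $\langle\epsilon_k,\Delta z_k\rangle$ is $N(0,\|\Delta z_k\|^2)$. Its $\psi_1$ norm is therefore at most $C(E\|\Delta z_k\|^2)^{1/2}$. Summing over $k$ shows that $\langle\epsilon,\Delta z\rangle$ has $\psi_1$ norm at most $CR^4\sqrt{\Delta F}$. The same bound holds for $\|\Delta z\|$.

Cut $I_*$ into at most $3R^{18}$ cells with $\Delta F\le R^{-10}$. By Lemma 0, outside probability $CR^{18}e^{-cR}$, neither $z$ nor $\langle\epsilon,z\rangle$ moves by more than $1$ from the left endpoint of any cell. Apply Lemma 5 to $\pm az$ at these endpoints. Outside probability $CR^{-10}$, all of them satisfy

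$$2a|\langle\epsilon,z\rangle|\le a^2\|z\|^2+CK\frac{\log R}{\log K}.$$

These bounds together give (3).

**Step 3: Proof of Theorem 1.**

Let $R_1=C_1K/\delta$ with $C_1$ a large constant. By Lemma 1, outside probability $\delta/2$, we have $\max_kT_k\le R_1+72\|e\|^2$ at all times. Outside a further $\delta/2$, (3) holds for all $R=2^jR_1$, $j\ge0$.

At each time, use the smallest such $R\ge R_1+72\|e\|^2$. For $A>0$, concavity gives

$$A\log(R_1+72\|e\|^2)\le A\log(R_1+72A/a)+a\|e\|^2 .$$

Taking $A=CK/(a\log K)$, we obtain for all $t$

$$|\langle\epsilon,e\rangle|\le2a\|e\|^2+\mathcal R,\qquad\mathcal R=\frac{CK}{a}\Big(\ell+\frac{\log(1/(a\delta))}{\log K}\Big).$$

Since $\hat\lambda$ minimizes $\|e\|^2-2\langle\epsilon,e\rangle$,

$$(1-4a)L(\hat\lambda)\le(1+4a)\min_\Lambda L+4\mathcal R/n .$$

Replace $a$ by $a/12$. ∎

**Step 4: Proof of Corollary 3.**

We have $\|\Delta S^\circ\|_F^2\le\|\Delta S\|_F^2\le\Delta\|S\|_F^2$, and both $S$ and $S^\circ$ are contractions. Cut time at unit increments of $\|S\|_F^2$. Use Gaussian concentration at the left endpoint of the $i$th cell and Lemma 0 inside it, with failure probability $c\delta/i^2$. Outside probability $\delta/3$, for all $t$ and both $M=S$ and $M=S^\circ$,

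$$\big|\|M\epsilon\|-\|M\|_F\big|\le x(t):=C\log\big((2+\|S\|_F^2)/\delta\big).$$

With $G=I-S$, identity (6) below reads $S\epsilon=S^\circ\epsilon+G\theta+G^\circ e$. Hence, on $\Lambda$,

$$(1-\gamma)\|S\|_F\le\|G\theta\|+\|e\|+2x(t).$$

By Lemma 1, outside a further $\delta/3$, both $\|G\theta\|$ and $\|S\epsilon\|$ are then at most $C_\gamma(\|e\|+\log(2/\delta))$.

The retrained model uses $n\lambda\in[\nu,2\nu]$ in place of $\nu$. Comparing eigenvalues, its error vector has norm at most $\|S\epsilon\|+2\|G\theta\|$. Now apply Theorem 1. ∎

**Step 5: Proof of Theorem 2(a).**

*The walk.* Suppose first that $\ell\ge9$. Let $m=\lfloor(\ell-6)/3\rfloor$ and $B=10^6m^2K$. Take the $N$ labels $r(j)$ and step sizes $v_j$ from Lemma 6. Since $B\le\exp^{(m+3)}(K)$ and $K<\log^{(\ell-1)}n$, we have $B\le N\le\log\log n$. For independent standard normal $\zeta_j$, define

$$\mu_j=N^{10(N-j)+5},\qquad h_j(\nu)=\frac{\mu_j}{\mu_j+\nu},\qquad\tau_r(\nu)=\sum_{j:\,r(j)=r}v_jh_j(\nu)\zeta_j .$$

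At $\nu=N^{10(N-i)}\in[1,n]$, each $h_j$ is within $N^{-5}$ of $1\{j\le i\}$. Lemma 6 and Markov's inequality for $\sum_j|\zeta_j|$ give, for each $z\in[-B,B]^m$,

$$Pr\Big(\exists\,\nu^*\in[1,n]:\ \max_r|\tau_r(\nu^*)-z_r|\le2/B\Big)\ge1-6m/B.\tag{4}$$

If $\ell\le8$, take instead $m=N=\mu_1=1$ and $v_1=B=10^6K$. In both cases $m\ge\ell/11$.

*The design.* Let $q=K-1$. Choose $N$ points of $D_1$, called drivers, and let $\zeta_j$ be their responses. Choose $m$ disjoint groups, each with one point in each of $D_2,\dots,D_K$. Let $Y_r$ be the sum of the responses in group $r$. There are two kinds of features, each zero wherever it is not specified.

- Feature $j$ equals $\sqrt{\mu_j}$ at driver $j$ and $\sqrt{\mu_j}\,v_j/q$ on group $r(j)$.
- Each group carries an orthonormal basis of its sum-zero vectors, multiplied by a large number $\Omega$.

With probability at least $0.49$, some $\nu^*\in[1,n^C]$ satisfies $\max_r|\tau_r(\nu^*)-Y_r|\le2/B$. For $\ell\ge9$, this follows from (4) by conditioning on $Y$. For $\ell\le8$, it suffices that $Y_1/(B\zeta_1)\in[B^{-3},1/2]$, and $Y_1/\zeta_1$ is $\sqrt q$ times a standard Cauchy variable.

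We work on the event $\|y\|\le100\sqrt n$, which fails with probability at most $10^{-4}$.

*Holding out a fold $k\ge2$.* Let $s_r$ be the sum of the training residuals in group $r$. Consider the vector equal to $1$ at the group's training points and $1-q$ at its held-out point. It sums to zero and has norm at most $q$. The normal equation in this direction, together with $\nu\|\hat\beta\|^2\le\|y\|^2$, gives

$$|s_r|\le q\sqrt\nu\,\|y\|/\Omega .$$

By the normal equation for feature $j$, the fitted value at driver $j$ is $h_j(\zeta_j+v_js_{r(j)}/q)$. The fitted values on a whole group add up to the $v_j$-weighted sum of the fitted values at its drivers. So the held-out residual in group $r$ equals

$$Y_r-\tau_r(\nu)-s_r\Big(1+\frac1q\sum_{r(j)=r}v_j^2h_j\Big).$$

Take $\Omega$ to be a large enough fixed power of $n$. Then all $mq$ of these residuals have absolute value at most $3/B$ at $\nu^*$.

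*Holding out fold 1.* Let $j$ have label $r$, and let $j_0$ be the first index with that label. Since $v_j\le v_{j_0}=B$, the prediction at driver $j$ satisfies

$$|e_j|=\frac{\mu_jv_j|Y_r|}{q\nu+\sum_{r(i)=r}\mu_iv_i^2}\le\frac{\mu_j}{\mu_{j_0}}\frac{|Y_r|}{B}\qquad\text{for all }\nu .$$

Thus $\sup_\nu\sum_j(2|\zeta_je_j|+e_j^2)$ has mean at most $6\cdot10^{-6}$. With probability at least $0.99$, it is at most $10^{-3}$.

*Conclusion.* Let $\Lambda$ correspond to $\nu\in[1,n^{C'}]$, with $C'$ large. Because $\|\hat\beta\|\le\|X\|_{op}\|y\|/\nu$, we have $L\le n^{-2}$ at the upper endpoint.

Comparing $\hat\lambda$ with $\nu^*$, the held-out residuals on the groups at $\hat\lambda$ have sum of squares at most

$$9mq/B^2+2\cdot10^{-3}\le1/400 .$$

With probability at least $0.9$, the responses on the groups have norm at least $\sqrt{mq}/10$. The triangle inequality then gives $\|e\|\ge\sqrt{mq}/20$ at $\hat\lambda$. All these events hold together with probability at least $1/3$. ∎

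(The example also applies to the source's estimator when $w=n^{-C''}$ and $C''$ is large. The added ridge term moves $\hat\beta$ by at most $\lambda w\|X\|_{op}^3\|y\|$, which the inequalities above absorb.)

**Step 6: Proof of Theorem 2(b).**

Use the walk from Step 5, with $K$ replaced by $2$ in its parameters. Then $m\asymp\log^*n$ and $m/B\to0$. Let $\eta=10^{-4}$.

Each observation is a target of type $r$ with probability $\eta/n$, for each $r\le m$. Otherwise it is a driver, with a uniform type $j\le N$ and an independent uniform tag $s\le n^3$. Let $M$ be the expected number of drivers of one type in a training set. With orthonormal vectors $f_r$ and $f_{j,s}$, the covariates are

$$\text{driver: }\ \sqrt{\mu_j}\,f_{j,s},\qquad\text{target: }\ \Omega f_r+\sum_{j:\,r(j)=r}\sum_s\sqrt{\mu_j/M}\,v_jf_{j,s}.$$

With probability $1-o(1)$, the tags are distinct and $\|y\|\le100\sqrt n$. By Chernoff's bound, we may also assume that every training set has $M(1+O(n^{-1/4}))$ drivers of each type.

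In any fold fit, let $s_r$ be the sum of the training residuals at targets of type $r$. The normal equation for $f_r$ gives $|s_r|\le\sqrt\nu\|y\|/\Omega$. Take $\Omega$ to be a large fixed power of $n$. The normal equations then give the following predictions.

- A held-out driver is predicted by $\mu_jv_js_{r(j)}/(\nu\sqrt M)$. This has absolute value at most $n^{-10}$ for all $\nu\ge1$.
- If type $r$ occurs in the training set and $\nu\le n$, its prediction is within $n^{-10}$ of its mean training response.
- If type $r$ does not occur in the training set, its prediction is exactly $\tau_r(\nu)$. Here $\zeta_j$ is $M^{-1/2}$ times the sum of the training responses of driver type $j$.

If type $r$ occurs in exactly one fold, let $z_r$ be its mean response and compute its $\zeta_j$ with that fold held out. Otherwise put $z_r=0$ and hold out fold 1. Given the covariates, the $\zeta_j$ are independent centered normals, independent of $z$. Their joint law is within $O(Nn^{-1/4})$ of the standard normal law in total variation. So the event in (4) has probability $1-o(1)$.

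At $\nu^*$, every target is therefore predicted, to within $2/B$, by an average of responses of its own type. If the type occurs only once, this average is the target's own response. The expected number of other targets is at most $\eta^2m$, and each differs from its average by at most $2$ in mean square. By Markov's inequality, the held-out residuals at the targets have norm at most $\sqrt{\eta m/20}+o(1)$, with probability at least $1-40\eta-o(1)$.

The drivers change the total validation sum of squares by $o(1)$, so the same bound holds at $\hat\lambda$. The target responses have norm at least $\sqrt{\eta m/2}$ with probability $1-o(1)$. Hence $\|e\|^2\ge cm$ at $\hat\lambda$. Choose $\Lambda$ as in Step 5. ∎

**Step 7: Proof of Proposition 4.**

Take $g^*=0$ in both parts.

(a) Let $f_i$ be orthonormal. Put $x_1=x_2=f_1$, with these two points in different folds, and $x_i=f_i$ for $i\ge3$. Let $\Lambda=[n^{-2},n]$ and $h=1/(1+\nu)$. The criterion depends on $\lambda$ only through

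$$(y_1-hy_2)^2+(y_2-hy_1)^2 .$$

Its unconstrained minimizer $h=2y_1y_2/(y_1^2+y_2^2)$ is at least $1/2$ with probability $1/3$. In that case the retrained fit at each $i\ge3$ has absolute value at least $|y_i|/3$. At $\lambda=n$, both errors are $O_P(n^{-4})$.

(b) Choose $d$ points in each fold, where $d$ is the largest integer with $M=4^d\le\sqrt{\log n}$. The features are the $M$ sign vectors on these $2d$ points, and are zero elsewhere. With $\nu_i=n\lambda_i/2$, add to the training sum of squares the penalty

$$\sum_{j=1}^M(\nu_1M^{4j}+\nu_2M^{-4j})\beta_j^2 .$$

Let $j$ index the sign pattern of the $2d$ responses. Take $\nu_1=M^{-4j-2}$ and $\nu_2=M^{4j-2}$, which are in range for large $n$. Feature $j$ then has penalty weight $2M^{-2}$, and every other feature has weight at least $M^2$. The others contribute $O_P(\sqrt{d/M})=o_P(1)$ to each prediction, uniformly over the points. So $\hat\beta_j\to\sqrt{2/\pi}$ in both folds.

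The validation sum of squares on the $2d$ points is thus $(1-2/\pi+o_P(1))2d$. At $\hat\lambda$ it is no larger, so the triangle inequality gives $\|e\|^2\ge cd$. At $\lambda_1=n$, we have $L\le n^{-2}$ with probability tending to one. ∎

### 2.1 Lemmas

#### 2.1.1 Lemma 0

Let $Y$ be a continuous vector-valued process on $[t_0,t_1]$, and let $F$ be continuous and nondecreasing. Suppose every $\|\Delta Y\|$ has $\psi_1$ norm at most $\sqrt{\Delta F}$. Then

$$Pr\Big(\sup_t\|Y(t)-Y(t_0)\|>x\sqrt{F(t_1)-F(t_0)}\Big)\le2e^{-cx}.$$

(This is the Orlicz chaining bound of van der Vaart and Wellner, 1996, Theorem 2.2.4, applied to $\|Y(t)-Y(t_0)\|$. In the semimetric $\sqrt{|\Delta F|}$, the covering number at scale $\eta$ is at most $1+(F(t_1)-F(t_0))/\eta^2$.)

#### 2.1.2 Lemma 1

Let $G=I-S$ and $x>0$. With probability at least $1-CKe^{-cx^2}$, for all $t$ and $k$,

$$\|G\theta\|\le\max(x,2\|e\|),\qquad\sqrt{T_k}\le2x+6\|e\|.$$

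The first inequality alone fails with probability at most $Ce^{-cx^2}$.

**Proof**

Let $G_k$ be the residual matrix of the fit on $D_{-k}$, padded with zeros, so that $T_k=\|G_k\theta\|^2$. Replace the responses in fold $k$ by their out-of-fold predictions. The fit to all $n$ modified responses, with the same $\nu$, is then the fit on $D_{-k}$. (This is the leave-out lemma of Craven and Wahba, 1979.) Hence

$$G_k(\theta+\epsilon)=G\big(\theta+(I-\Pi_k)\epsilon+\Pi_ke\big).\tag{5}$$

Multiplying by $\Pi_k$ and summing over $k$ gives

$$G\theta=(G^\circ-G)\epsilon-G^\circ e.\tag{6}$$

Let $(f,A)$ be either $(G\theta,\ G^\circ-G)$ or $(G_k\theta,\ (I-\Pi_k)G-G_k)$. We will bound $\langle Af,\epsilon\rangle$ uniformly in time.

The matrices $G(t)$ commute and have monotone eigenvalues in $[0,1]$. So for any fixed vector $z$,

$$\|\Delta G\,z\|^2\le\big|\Delta\|Gz\|^2\big|,\qquad\|\Delta G^\circ z\|^2\le\Big|\Delta\sum_k\|G\Pi_kz\|^2\Big|.$$

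The first inequality also holds for $G_k$. Thus, for $\eta\le1$, the curve $A(t)z$ has an $\eta\|z\|$-net of size $C/\eta^2$. Likewise, $\{f(t):\|f(t)\|\le r\}$ has an $\eta r$-net of size $C/\eta^2$.

Since $\|A\|_{op}\le2$, the nonrandom set $\{A(t)f(t):\|f(t)\|\le r\}$ has radius at most $2r$ and an $\eta r$-net of size $C/\eta^4$. Dudley's bound and Gaussian concentration give

$$Pr\Big(\sup_{t:\,\|f\|\le r}|\langle Af,\epsilon\rangle|>r^2/8\Big)\le Ce^{-cr^2}.$$

We may assume $x\ge1$. Sum over $r=2^jx$. Outside probability $Ce^{-cx^2}$, at every time either $\|f\|\le x$ or $|\langle Af,\epsilon\rangle|\le\|f\|^2/2$.

The inner product of (6) with $G\theta$ now gives the first claim. The inner product of (5) with $G_k\theta$ gives $\sqrt{T_k}\le\max(x,2\|G\theta\|+2\|e\|)$, and the second claim follows. ∎

#### 2.1.3 Lemma 2

Let $Z$ be Gaussian with any mean and covariance $\Sigma$. For $u>0$, put $W=(\Sigma+u^3I)^{-1/2}$ and $d=\operatorname{tr}(W\Sigma W)$. Then

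$$Pr\big(\|WZ\|\le2\sqrt d/u\big)\le(4/u)^d .$$

**Proof**

The eigenvalues $p_i$ of $W\Sigma W$ lie in $[0,1]$, so $1+p_iu^2/2\ge(1+u^2/2)^{p_i}$. By Markov's inequality, the probability is at most

$$e^dE\,e^{-u^2\|WZ\|^2/4}\le e^d\prod_i(1+p_iu^2/2)^{-1/2}\le(\sqrt2\,e/u)^d.\qquad∎$$

#### 2.1.4 Lemma 3

There is an absolute constant $R_0$ with the following property. Let $R\ge R_0$, and let $Z$ be a path with $T\le R$ on a compact interval $\mathcal I$. Suppose that either

(i) $u=nR$, or

(ii) $u=R\log\Gamma$, where $\Gamma\ge R$ and $\operatorname{tr}\Sigma\le\Gamma$ on $\mathcal I$.

Then there is a nonrandom compact interval $\mathcal I'\subset\mathcal I$, possibly empty, such that

$$Pr\big(\exists\,t\in\mathcal I\setminus\mathcal I':\ \|Z(t)\|^2\le R\big)\le u^{-10}.$$

Moreover, after a nonrandom subspace of dimension at most $60$ is projected out, the covariance has trace at most $60u^3$ on $\mathcal I'$.

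**Proof**

Define $W(t)$ and $d(t)$ as in Lemma 2. The function $d$ is continuous and nondecreasing. Let $\mathcal I'=\{t\in\mathcal I:d(t)\le30\}$.

At the right endpoint of $\mathcal I'$, at most $60$ eigenvalues of $\Sigma$ exceed $u^3$, and the others sum to at most $60u^3$. Project out the eigenvectors of the large ones. Since $\Sigma$ is monotone, the trace bound holds throughout $\mathcal I'$.

Call $t\in\mathcal I\setminus\mathcal I'$ a *return* if $\|Z(t)\|^2\le R$. At a return, $\|W(s)Z(t)\|\le1/u$ for every $s$.

*Case (i).* Write $\|W(t)Z(t)\|^2$ as a quadratic form in $(\xi,1)$, with a positive semidefinite matrix $M(t)$ of order at most $n$. Outside probability $u^{-10}/2$, we have $\|\xi\|\le u$. Since $\|WVH\|_{op}\le1$, a return then requires $\|W(t)EZ(t)\|\le u+1$. Restrict to this nonrandom subset of $\mathcal I\setminus\mathcal I'$. On it, all entries of $M(t)$ have absolute value at most $4u^2$.

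By Cramer's rule, the entries are rational functions of $t$ of degree at most $Cn^2$. Time therefore splits into $Cn^4$ intervals on each of which all entries are monotone. Rounding the entries to multiples of $u^{-6}$ produces at most $Cn^6u^8\le u^{15}$ matrices. Choose one representative time for each.

Passing to the representative changes the quadratic form by at most $u^{-6}n(u^2+1)\le u^{-2}$. So a return forces $\|WZ\|\le\sqrt2/u$ at some representative. By Lemma 2, this has probability at most $u^{15}(4/u)^{30}\le u^{-10}/2$.

*Case (ii).* Let $\Phi(t)=\log\det(I+\Sigma(t)/u^3)$. The inequality $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ gives

$$\Phi(t)\le2d(t)\log\Gamma .$$

Cut the closure of $\mathcal I\setminus\mathcal I'$ at increments $u^{-4}$ of the nondecreasing function $R\Phi-T$. For each integer $j\ge30$, at most $4(j+1)u^5$ cells have a left endpoint $s$ with $j\le d(s)<j+1$.

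Fix such a cell and put $W=W(s)$. For increments from $s$ within the cell,

$$\operatorname{tr}(W\Delta\Sigma W)\le\det(I+W\Delta\Sigma W)-1=e^{\Delta\Phi}-1\le2u^{-4}/R .$$

By (2), the mean of $WZ$ moves by at most $3u^{-2}$. By (1) and Lemma 0, its centered part moves by at most $\sqrt{d(s)}/u$, outside probability $2e^{-cu\sqrt j}$. A return in the cell then forces $\|WZ(s)\|\le2\sqrt{d(s)}/u$. By Lemma 2, the probability of any return is at most

$$\sum_{j\ge30}4(j+1)u^5\Big((4/u)^j+2e^{-cu\sqrt j}\Big)\le u^{-10}$$

when $R_0$ is large. ∎

#### 2.1.5 Lemma 4

Let $Z$ be a path and $R\ge\max(K,R_0)$. There are a nonrandom compact interval $\mathcal I$, possibly empty, and a nonrandom subspace $U$ of dimension at most $60(\ell+1)$ with these properties.

- On $\mathcal I$, we have $T\le R$ and $\operatorname{tr}\operatorname{Cov}(Z-\Pi_UZ)\le R^7$.
- With probability at least $1-R^{-10}$, every $t$ with $T(t)\le R$ and $\|Z(t)\|^2\le R$ lies in $\mathcal I$.

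**Proof**

Put $x_0=\max(n,R)$ and $x_{j+1}=\max(R,\log x_j)$. Apply Lemma 3(i) on $\{T\le R\}$. This leaves a projected path whose covariance has trace at most $60(nR)^3\le x_0^7$.

Suppose the current trace bound is $x_j^7$ with $x_j>R$. Apply Lemma 3(ii) to the current path and interval, with $\Gamma=x_j^7$. The new trace bound is

$$60(7R\log x_j)^3\le x_{j+1}^7,$$

provided $R_0\ge60\cdot7^3$. Since $R\ge K$, we reach $x_j=R$ after at most $\ell$ such applications. Each removes at most $60$ dimensions, orthogonal to those already removed.

The failure probabilities sum to at most

$$(nR)^{-10}+\sum_{j:\,x_j>R}(R\log x_j)^{-10}\le R^{-10},$$

because the numbers $\log x_j$ in the sum exceed $2$ and at least halve at each step. ∎

#### 2.1.6 Lemma 5

Let $z=A\epsilon+b$, where $A$ and $b$ are nonrandom and $A^\circ=0$. For $x>0$,

$$Pr\big(2\langle\epsilon,z\rangle-\|z\|^2\ge x\big)\le\exp\Big(-\frac{x\log K}{8K}\Big).$$

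**Proof**

Let $M=I-A$ have singular values $\sigma_i$. We first show that

$$\sum_i\min(\sigma_i,K)\ge n.\tag{7}$$

Write $M=M_1+M_2$, where $M_1$ carries the $r$ singular values above $K$. Let $\Pi$ project onto $\bigcap_k\ker(M_1\Pi_k)$. This projection is block diagonal, has rank at least $n-Kr$, and satisfies $M_1\Pi=0$. Since $M^\circ=I$,

$$n-Kr\le\operatorname{tr}(M\Pi)=\operatorname{tr}(M_2\Pi)\le\sum_{\sigma_i\le K}\sigma_i .$$

This is (7).

Put $s=(\log K)/(4K)$, so that $2se^{2sK}\le1$. For $v\le K$, Taylor's theorem gives $e^{2sv}\le1+2sv+sv^2$. Taking $v=\min(\sigma_i,K)-1$ and using (7), we get $\prod_i(1-s+s\sigma_i^2)\ge1$.

Finally, $2\langle\epsilon,z\rangle-\|z\|^2=\|\epsilon\|^2-\|M\epsilon-b\|^2$. Completing the square gives

$$E\exp\Big(\frac s2\big(\|\epsilon\|^2-\|M\epsilon-b\|^2\big)\Big)\le\det\big((1-s)I+sM^\top M\big)^{-1/2}\le1 .$$

Apply Markov's inequality. ∎

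#### 2.1.7 Lemma 6

Let $m\ge1$ and $B\ge100$ be integers. There are an integer $N\in[B,\exp^{(2m)}(B)]$, labels $r(1),\dots,r(N)\in\{1,\dots,m\}$ and step sizes $v_j\in(0,B]$ with these properties.

- The first step with each label has size $B$.
- Let $z\in[-B,B]^m$, and let $\zeta_j$ be independent standard normals. With probability at least $1-5m/B$, some $i\le N$ satisfies

$$\max_r\Big|\sum_{j\le i,\ r(j)=r}v_j\zeta_j-z_r\Big|\le1/B .$$

(Peres, Popov and Sousi, 2013, make walks recurrent in any dimension by choosing the step distribution adaptively. Here the schedule must be fixed in advance.)

**Proof**

Add one label at a time, starting from the empty schedule. Suppose the current schedule has $N'$ steps. It has $N'+1$ gaps, counting those before the first step and after the last, and the existing coordinates stand still in each gap.

The steps of the new coordinate are increments of an independent Brownian motion $\mathsf W$. Put

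$$s_i=B^2(2B^2)^i,\qquad h=B^{-5}/s_{N'+1}.$$

Begin with one step from time $0$ to $s_0$. Then, in gap $i=0,\dots,N'$, advance from $s_i$ to $s_{i+1}$ in time steps of length $h$.

Condition on the existing coordinates, and take a gap $i$ in which they are all within $1/B$ of their targets. By the reflection principle, $\mathsf W$ misses its target $z_r$ throughout $[s_i,s_{i+1}]$ with probability at most

$$\frac{E|\mathsf W(s_i)-z_r|}{\sqrt{s_{i+1}-s_i}}\le\frac2B .$$

By Doob's inequality for fourth moments, the probability that $\mathsf W$ moves more than $1/B$ from the start of some step of length $h$ is at most

$$(s_{N'+1}/h)\cdot3h^2B^4=3/B .$$

So each label adds at most $5/B$ to the failure probability. The new number of steps is at least $B$ and at most

$$N'+1+B^9(2B^2)^{2N'+2}\le\exp^{(2)}\big(\max(N',B)\big).$$

Induction on the number of labels completes the proof. ∎
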